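# When Can the Base Station Stay Silent in Secret Key Sharing with Mutually Wiretapping Users?

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a finite-alphabet source model in which each of several users shares a secret key with a base station by public discussion, and each key must be hidden from all the other users together. Any single key can reach its capacity while the base station sends nothing. We ask when this remains true for simultaneous keys, and how much silence can cost. For two users, silence is shown to be optimal for every observation of the base station if and only if the users' sources are independent given their Gács–Körner common part. For every other pair of sources, there is an observation for which one message from the base station achieves a rate pair that the users cannot reach by talking alone, in any number of steps. If the observation may depend on blocks of $n$ source symbols, the largest loss in sum rate for such a pair grows linearly in $n$. For $m$ users, a silent base station always retains the capacity region scaled by $1/m$, and we prove that this constant is the best possible.

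**Keywords**—Information theoretic security, secret key sharing, source model, silent terminal, common information.

## I. INTRODUCTION

In a cellular network, every user needs a key with the base station, and the other users are its natural wiretappers. These wiretappers are unusual because they also take part in the protocol. If only one key is wanted, they can publish their observations, and the key reaches its capacity with no transmission from the base station. If every user wants a key, a user who publishes its observation loses its own key. This paper asks when the base station can still stay silent, and what is lost if it does.

Key agreement from correlated sources was introduced by Maurer [9] and by Ahlswede and Csiszár [1]. Ye and Narayan [14] studied two keys that share a terminal, each hidden from the remaining terminal, under unrestricted discussion. They found the capacity region when the two users are *deterministically correlated*, that is, independent given a common function. Salimi, Salmasizadeh and Aref [13] distinguished the *forward* strategy, in which only the users transmit, from the *backward* strategy, in which only the base station transmits. They gave inner and outer bounds for each, but did not compare the two regions. Related cellular models appear in [15] and [16]. For a single key, the capacity with silent terminals was found in [7], and the need for all terminals to talk was studied in [10]. The effect of direction when the wiretapper does not cooperate was studied in [4]. In the present model, however, each key separately is served optimally by the forward strategy, so any loss must come from the conflict between the keys.

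We first prove that the condition of Ye and Narayan is exactly the condition under which two users never need the base station to speak. Sufficiency is essentially contained in [14], and necessity is the new part. We then derive a single-letter outer bound for a base station that observes random hashes of the users' symbols. It shows that the worst loss on blocks of $n$ symbols is linear in $n$ whenever the condition fails. It also shows that, with $m$ users, the worst ratio between the sum capacities with and without silence is exactly $1/m$. All these converses allow unlimited interaction among the users. We know of no earlier example in this model where the backward region is not contained in the forward region.

Section II describes the model. Section III states the results, and Section IV discusses special cases. Section V contains the proofs and Section VI concludes. Four lemmas are proved in the appendix. Logarithms are to base 2. We write $X=(X_1,\dots,X_m)$ and let $X_{-a}$ be this tuple without $X_a$. The symbol of user $a$ at time $i$ is $X_{a,i}$, the whole tuple at time $i$ is $X_{(i)}$, and $X_{a,i}^{N}=(X_{a,i},\dots,X_{a,N})$. Auxiliary random variables take finitely many values.

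## II. THE SOURCE MODEL

Users $1,\dots,m$ and a base station observe $N$ i.i.d. repetitions of finite random variables $X_1,\dots,X_m$ and $Y$, respectively. For $m=2$ this is the model of [13], where the base station is user 3 and $Y=X_3$.

*Step 0)* The base station generates $M_0$ and user $a$ generates $M_a$. These variables are independent of each other and of the sources.

*Steps 1 to $k$)* In each step, every terminal broadcasts a finite-valued function of its own randomness, its observations and the messages of the earlier steps.

Let $F$ denote all the messages. User $a$ computes $K_a$ from $(M_a,X_a^N,F)$, and the base station computes $\hat K_a$ from $(M_0,Y^N,F)$. Both take values in a finite set $\mathcal K_a$. We write $K=(K_1,\dots,K_m)$, and $M_{-a}$ for the randomness of the users other than $a$.

***Definition 1***: A nonnegative tuple $(R_1,\dots,R_m)$ is achievable if, for every $\varepsilon>0$ and all large $N$, some strategy satisfies for every $a$:

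$$\Pr\{K_a\ne\hat K_a\}<\varepsilon,\qquad I(K_a;M_{-a},X_{-a}^N,F)<N\varepsilon, \tag{1}$$

$$H(K_a)>N(R_a-\varepsilon),\qquad \log|\mathcal K_a|<H(K_a)+N\varepsilon. \tag{2}$$

***Definition 2***: The key capacity region $\mathcal R$ is the set of achievable tuples, where $k$ is arbitrary and may depend on $N$. We consider three restrictions of it:

- the *silent* region $\mathcal R_S$, where the base station sends nothing;
- the *forward* region $\mathcal R_F\subseteq\mathcal R_S$, where in addition $k=1$;
- the *backward* region $\mathcal R_B$, where $k=1$ and only the base station transmits.

The supremum of $\sum_aR_a$ over a region is denoted by $\sigma(\cdot)$.

***Definition 3***: The observation $Y$ is *seeded* if $Y=(\Theta,Z_1,\dots,Z_m)$, where $\Theta$ is independent of $X$ and $Z_a$ is a function of $(\Theta,X_a)$. It is *hashing with lengths* $\ell_1,\dots,\ell_m$ if moreover $\Theta=(\varphi_1,\dots,\varphi_m)$ consists of independent uniformly random maps $\varphi_a:\mathcal X_a\to\{0,1\}^{\ell_a}$, and $Z_a=\varphi_a(X_a)$.

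Put $C_a=I(X_a;Y|X_{-a})$. For two users, form the bipartite graph that joins $x_1$ to $x_2$ when $p(x_1,x_2)>0$. The connected component $J$ containing $(X_1,X_2)$ is the Gács–Körner common part [6]. Let $c$ be the largest number in $[0,1]$ such that

$$I(U;X|X_1)+I(U;X|X_2)\ \ge\ c\,I(U;X|J)\quad\text{for every }U. \tag{3}$$

Lemma 1 shows that $c>0$ for every pair of sources.

## III. SECRET KEY RATES WITH A SILENT BASE STATION

We begin with bounds that follow from standard arguments. In part (ii), the inner bound is [13, Theorem 1] with $S=X_1$, $T=X_2$ and $U=V=J$, and the outer bound is from [14].

***Proposition 1 (basic bounds)***:

(i) $\mathcal R\subseteq\prod_a[0,C_a]$. The forward strategy achieves $R_a=C_a$ when the other rates are zero. Hence $\frac1m\mathcal R\subseteq\mathcal R_F$.

(ii) For $m=2$, $\mathcal R_F$ contains all nonnegative pairs with $R_1\le C_1$, $R_2\le C_2$ and

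$$R_1+R_2\le I(X;Y|J)-I(X_1;X_2|J)=C_1+C_2-I(X_1;X_2|Y,J). \tag{4}$$

Every pair in $\mathcal R$ satisfies $R_1+R_2\le I(X;Y|J)$.

(iii) If $Y$ is seeded, then $\mathcal R_B=\mathcal R=\prod_a[0,C_a]$ and $C_a=H(Z_a|X_{-a},\Theta)$.

A proof is included in Section V.A. Our first result determines the user pairs for which silence is always free.

***Theorem 1 (when the base station can stay silent)***: Let $m=2$ and fix the distribution of $(X_1,X_2)$. The following are equivalent:

(a) $I(X_1;X_2|J)=0$;

(b) $\mathcal R_F=\mathcal R$ for every finite $Y$ jointly distributed with $(X_1,X_2)$;

(c) $\mathcal R_B\subseteq\mathcal R_S$ for every such $Y$.

If (a) fails, there is a seeded $Y$ for which $(C_1,C_2)\in\mathcal R_B$, whereas

$$\max\{R_2:(C_1,R_2)\in\mathcal R_S\}=C_2-I(X_1;X_2|Y)<C_2. \tag{5}$$

The proof is in Section V.B, and the idea is as follows. The base station usually sees both symbols, but occasionally confuses two values of $X_2$, and sometimes two values of $X_1$ as well. If it may speak, it announces when this has happened. If it may not, user 1 reaches the rate $C_1$ only if the discussion removes essentially all of the confusion. The users cannot aim their messages at the confused positions, so together they leak at least $H(X|Y)$ to each other. They can afford only $H(X_1|X_2,Y)+H(X_2|X_1,Y)$, and the difference is $I(X_1;X_2|Y)$.

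The gap in (5) may be small. The next bound is our tool for finding large gaps.

***Theorem 2 (outer bound of the silent region for a hashing base station)***: Let $X_1,\dots,X_m$ be arbitrary finite sources and let $Y$ be hashing with lengths $\ell_1,\dots,\ell_m$. Then

$$\sigma(\mathcal R_S)\le 3m^2+\sup_U\ \sum_{a=1}^mH(X_a|X_{-a},U), \tag{6}$$

where the supremum is over all $U$ with $H(X|U)\le\sum_a\ell_a+2m+1$. In contrast, the backward strategy simultaneously achieves the rates

$$C_a\ge \mathbb E\min\{-\log p(X_a|X_{-a}),\ \ell_a\}-1. \tag{7}$$

The proof is in Section V.C. Intuitively, users who do not know the hash functions can use a hash value only by letting the base station decode the symbol behind it. The discussion, represented by $U$, must therefore reduce the entropy of $X$ to about the total hash length. The sum in (6) is what the users can still hide from one another after this reduction.

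For two users, define the *price of silence*

$$\Delta(X_1;X_2)=\sup_Y\,[\sigma(\mathcal R)-\sigma(\mathcal R_S)].$$

In $\Delta(X_1^n;X_2^n)$, a block of $n$ i.i.d. pairs is regarded as one source symbol, so $Y$ may depend on the whole block.

***Theorem 3 (additive price of silence)***: For every pair of finite sources,

$$\Delta(X_1;X_2)\le\min\{I(X_1;X_2|J),\,H(X_1|X_2),\,H(X_2|X_1)\}. \tag{8}$$

Moreover, with the constant $c>0$ of (3), as $n\to\infty$,

$$c\,n\,I(X_1;X_2|J)-O(\sqrt n)\ \le\ \Delta(X_1^n;X_2^n)\ \le\ n\,I(X_1;X_2|J). \tag{9}$$

The proof is in Section V.D.

***Theorem 4 (multiplicative price of silence)***: For all integers $m\ge2$ and $\ell\ge1$, there is a finite source $(X_1,\dots,X_m,Y)$ such that

$$\mathcal R_B=\mathcal R=[0,C]^m\ \text{ with }\ \ell-1\le C\le\ell,\qquad\text{while}\qquad\sigma(\mathcal R_S)\le\ell+5m^2.$$

The proof is in Section V.E. For two users, $X_1$ and $X_2$ are the ends of a random edge in a $2^\ell$-regular bipartite graph with no short cycles. A discussion that leaves little entropy essentially confines the edge to a forest. In a rooted forest the child determines the parent, so only one end of each edge can remain secret. Random edges are a familiar source of mutual information that cannot be extracted; see [3] and the work of Muchnik discussed there.

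***Corollary 1***: For each $m\ge2$, the constant $1/m$ in $\frac1m\mathcal R\subseteq\mathcal R_F$ is the largest that is valid for all finite sources. This remains true if $\mathcal R$ is replaced by $\mathcal R_B$ and $\mathcal R_F$ by $\mathcal R_S$.

This follows by letting $\ell\to\infty$ in Theorem 4. The backward message that gains the factor $m$ is just the seed, which is independent of all the users' observations.

## IV. SPECIAL CASES

In this section $m=2$.

***Case 1***: If $X_1$ and $X_2$ are linear functions of a uniform vector over a finite field, they are independent given their common linear part. The forward strategy is then optimal for every $Y$, linear or not. If instead $p(x_1,x_2)>0$ for all pairs, then $J$ is constant. In that case silence is optimal for every $Y$ only when $X_1$ and $X_2$ are independent.

***Case 2***: Let $X_1$ and $X_2$ be uniform bits that differ with probability $p\in(0,\frac12)$, and let $h$ be the binary entropy function. Two-function hypercontractivity [12], in its information form [11], states that

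$$I(U;X_1)+I(U;X_2)\le(2-2p)\,I(U;X).$$

Hence $c\ge2p$. For $0<\delta\le p$, the construction of Section V.B is an erasure source. The base station sees both bits with probability $1-\delta$, only $X_1$ with probability $\delta/2$, and nothing otherwise. The backward strategy achieves

$$R_1=(1-\tfrac\delta2)h(p),\qquad R_2=(1-\delta)h(p).$$

At the same $R_1$, silence costs user 2 exactly $\frac\delta2(1-h(p))$.

By Theorem 3, the price of silence per symbol on long blocks lies asymptotically between $2p\,I(X_1;X_2)$ and $I(X_1;X_2)$. The ratio of these bounds tends to one as $p\to\frac12$. Thus the coefficient of $I(X_1;X_2|J)$ in (8) cannot be reduced.

***Case 3***: No positive fraction is guaranteed in the other direction. Let $X_1,X_2$ be independent uniform bits and $Y=X_1\oplus X_2$. Proposition 1 gives $\mathcal R_F=\mathcal R=\{R_1,R_2\ge0:R_1+R_2\le1\}$. In a backward strategy, $K_a$ and $\hat K_a$ are independent given $F$, so $\mathcal R_B=\{(0,0)\}$.

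## V. PROOFS

Besides the Slepian–Wolf theorem, we use three standard results.

*Key bound* [1], [9]. Two terminals observing i.i.d. repetitions of $A$ and $B$ cannot agree on a key of rate above $I(A;B|Z)$ that is hidden from the discussion and $Z^N$. This holds even if both terminals know $Z^N$.

*Privacy amplification* [5, Ch. 17]. Let $(A^N,Z^N)$ be i.i.d. and let $f(A^N)$ take at most $2^{Nr}$ values. At any rate below $H(A|Z)-r$, some function of $A^N$ is asymptotically uniform and independent of $(Z^N,f(A^N))$.

*Sum identity* [5, Lemma 17.12]. For arbitrary random variables,

$$I(S;A^N|F)-I(S;B^N|F)=\sum_{i=1}^N\big[I(S;A_i|F,A^{i-1},B_{i+1}^N)-I(S;B_i|F,A^{i-1},B_{i+1}^N)\big]. \tag{10}$$

For a tuple in $\mathcal R_S$, take a sequence of silent strategies with $\varepsilon\to0$. Then $M_0$ is independent of $(F,K,X^N,Y^N)$. By (1), (2) and Fano's inequality,

$$\log|\mathcal K_a|\le H(Y^N)+1+\varepsilon\log|\mathcal K_a|+2N\varepsilon,$$

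so $\log|\mathcal K_a|=O(N)$. Consequently,

$$(F,K)-X^N-Y^N,\qquad H(K|Y^N,F)=o(N),\qquad NR_a\le H(K_a|X_{-a}^N,F)+o(N). \tag{11}$$

For seeded $Y$, the Markov chain implies that $\Theta^N$ is independent of $(X^N,F,K)$. Our converses for $\mathcal R_S$ use only (11). They therefore hold even if $F$ and $K$ are produced by a trusted party that sees all of $X^N$.

### A. PROOF OF PROPOSITION 1

(i) Make $X_{-a}^N$ and $M_{-a}$ public. User $a$ can then simulate the other users, and the key bound gives $R_a\le C_a$. For achievability, the other users announce their observations and user $a$ sends a Slepian–Wolf index of rate just above $H(X_a|X_{-a},Y)$. Privacy amplification then achieves $C_a$. Time sharing achieves $(C_1/m,\dots,C_m/m)$.

(ii) The users announce $J^N$ and Slepian–Wolf indices of rates just above $H(X_a|X_{-a})-R_a$. The three stated inequalities are the conditions for decoding $X^N$ with side information $(Y^N,J^N)$. Everything public except the index of user $a$ is a function of the other user's observation. Privacy amplification therefore achieves $R_a$.

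For the outer bound, (1) gives $I(K_1;K_2,J^N,F)<N\varepsilon$ and $I(K_2;J^N,F)<N\varepsilon$. Thus $(K_1,K_2)$ is a key of rate $R_1+R_2$ between the merged users and the base station, hidden from $(J^N,F)$. The key bound applies.

(iii) The formula for $C_a$ follows from Definition 3. The base station announces $\Theta^N$, after which it shares $Z_a^N$ with user $a$. Privacy amplification against $(X_{-a}^N,\Theta^N)$ achieves $C_a$ for all $a$ at once. ∎

### B. PROOF OF THEOREM 1

Under (a), the inner and outer bounds of Proposition 1 coincide, which gives (b). Clearly (b) implies (c). It remains to construct a seeded $Y$ satisfying (5) when (a) fails.

**Construction of the Observation**

If any two values of $X_1$ with a common neighbor induced the same conditional law on $X_2$, this law would depend only on $J$, and (a) would hold. So there are values $s,s'$ of $X_1$ and $t,t'$ of $X_2$ with

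$$p(s,t)>0,\qquad p(s',t)>0,\qquad p(s,t)p(s',t')\ne p(s',t)p(s,t'). \tag{12}$$

Let $\bar X_1$ be $X_1$ with the values $s,s'$ merged, and let $\bar X_2$ be $X_2$ with $t,t'$ merged. By (12), all four values lie in one component, so $J$ is a function of $\bar X_2$.

Fix $0<\delta\le c/2$. Let $\Theta$ be independent of $X$ and equal $0,1,2$ with probabilities $1-\delta,\frac\delta2,\frac\delta2$. Put

$$Y=\begin{cases}(0,X_1,X_2),&\Theta=0,\\(1,X_1,\bar X_2),&\Theta=1,\\(2,\bar X_1,\bar X_2),&\Theta=2.\end{cases}$$

This observation is seeded, so $(C_1,C_2)\in\mathcal R_B$. By (12), $X_1$ and $X_2$ are dependent given $X\in Q=\{s,s'\}\times\{t,t'\}$. Hence $I(X_1;X_2|Y)>0$.

Now let $(C_1,R_2)\in\mathcal R_S$.

**The Base Station Must Decode Both Sources**

Let $U_i=(F,Y^{i-1},X_{2,i+1}^N)$, and let $T$ be an independent uniform time index. Put $U=(T,U_T)$ and $V=(U,K_1)$, and identify $(X,Y)$ with $(X_{(T)},Y_T)$. Then $\Theta$ is independent of $(V,X)$, and

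$$\begin{aligned}
C_1-o(1)&\overset{(a)}{\le}\tfrac1N\big[I(K_1;Y^N|F)-I(K_1;X_2^N|F)\big]\\
&\overset{(b)}{=}I(V;Y|U)-I(V;X_2|U)\\
&=I(V;Y|X_2,U)-I(V;X_2|Y,U)\\
&\overset{(c)}{=}C_1-I(U;Y|X_2)-I(X_1;Y|X_2,V)-I(V;X_2|Y,U).
\end{aligned}$$

Here (a) follows from (11), (b) from (10), and (c) from the chain rule applied to $C_1=I(X_1,V;Y|X_2)$. The three subtracted terms must tend to zero. Separating the values of $\Theta$, we find that

$$I(U;X_1|X_2),\quad H(X_1|X_2,V),\quad I(V;X_2|X_1,\bar X_2,U),\quad I(V;X_2|\bar X_1,\bar X_2,U) \tag{13}$$

all tend to zero. By Lemma 2, so does $H(X_2|\bar X_2,U)$. Since $Y_i$ determines $\bar X_{2,i}$, the chain rule gives

$$H(X_2^N|Y^N,F)\le\sum_iH(X_{2,i}|\bar X_{2,i},U_i)=o(N),$$

$$H(X_1^N|X_2^N,Y^N,F)\le H(K_1|Y^N,F)+\sum_iH(X_{1,i}|X_{2,i},U_i,K_1)=o(N).$$

Therefore

$$I(F;X^N|Y^N)=NH(X|Y)-o(N). \tag{14}$$

**Analysis of the Leakage**

We show that

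$$I(F;X^N|Y^N)\le I(F;X^N|X_1^N)+I(F;X^N|X_2^N). \tag{15}$$

Let $W_i$ equal $(1,X_{1,i})$ or $(2,X_{2,i})$ according to independent fair coins. Put $S_i=(F,Y^{i-1},W_{i+1}^N)$. The seed and the coin at time $i$ are independent of $(S_i,X_{(i)})$. By (10) and the independence of different times,

$$\begin{aligned}
I(F;Y^N)-I(F;W^N)&=\sum_i\big[I(S_i;Y_i)-I(S_i;W_i)\big]\\
&=\sum_i\big[I(S_i;X_{(i)}|W_i)-I(S_i;X_{(i)}|Y_i)\big].
\end{aligned}$$

By (3), the first term in the last bracket is at least $\frac c2I(S_i;X_{(i)}|J_i)$. The second is at most $\delta I(S_i;X_{(i)}|J_i)$, because $Y_i$ reveals $X_{(i)}$ when $\Theta_i=0$, and otherwise reveals a function of $X_{(i)}$ that determines $J_i$. Hence $I(F;Y^N)\ge I(F;W^N)$. It follows that

$$\begin{aligned}
I(F;X^N|Y^N)&\overset{(a)}{\le} I(F;X^N|W^N)\\
&\overset{(b)}{\le} I(F;X_1^N|X_2^N,W^N)+I(F;X_2^N|X_1^N,W^N)\\
&\overset{(c)}{\le} I(F;X^N|X_2^N)+I(F;X^N|X_1^N).
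\end{aligned}$$

Steps (a) and (c) use the Markov chain $F-X^N-(Y^N,W^N)$. Step (b) uses the independence of $X_1^N$ and $X_2^N$ given $W^N$. This proves (15).

**Bound on the Key Rates**

By (11), $H(K|X^N,F)=H(K|X^N,Y^N,F)=o(N)$. Thus

$$NR_a\le H(X_a^N|X_{-a}^N,F)+o(N)=NH(X_a|X_{-a})-I(F;X^N|X_{-a}^N)+o(N).$$

Adding these two inequalities and using (14) and (15), we obtain

$$C_1+R_2\le H(X_1|X_2)+H(X_2|X_1)-H(X|Y)=C_1+C_2-I(X_1;X_2|Y).$$

This is the upper bound in (5). The bound is nonnegative because $(C_1,0)\in\mathcal R_S$. It is attained by (4) because $J$ is a function of $Y$. ∎

### C. PROOF OF THEOREM 2

Given $X=x$, consider the probability $\Pr\{Z_a=\varphi_a(x_a)\mid X_{-a}=x_{-a},\Theta\}$ of the observed hash value. Its average over $\Theta$ is at most $p(x_a|x_{-a})+2^{-\ell_a}$. Jensen's inequality and Proposition 1(iii) give (7). We now prove (6).

**Selection of the Decodable Symbols**

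Let $G=(F,K)$ and $\mathcal I=\{1,\dots,m\}\times\{1,\dots,N\}$. For $B\subseteq\mathcal I$, write $X_B=(X_{a,i})_{(a,i)\in B}$ and $\ell(B)=\sum_{(a,i)\in B}\ell_a$. For a realization $(x,g)$ of $(X^N,G)$, define

$$\pi_B(x,g)=\Pr\{X_B=x_B\mid G=g\}.$$

Let $D=D(x,g)$ maximize $\pi_B(x,g)\,2^{-\ell(\mathcal I\setminus B)}$ over all $B\subseteq\mathcal I$, with ties broken by a fixed rule. This is a pointwise version of the splitting into fixed and dense blocks used in communication complexity [8]. Put

$$E=(D,X_D),\qquad \Lambda=\mathbb E\,\ell(\mathcal I\setminus D).$$

Write $Z^N$ for all the hash values, and recall that $\Theta^N$ is independent of $(X^N,G)$. Fix $(x,g)$ and consider the conditional probability, given $\Theta^N$ and $G=g$, that $Z^N$ equals the array of hashes of $x$. Its average over $\Theta^N$ is

$$\sum_{x'}p(x'|g)\,2^{-\ell(\{j\in\mathcal I:\,x'_j\ne x_j\})}\le\sum_B\pi_B\,2^{-\ell(\mathcal I\setminus B)}\le2^{mN}\pi_D\,2^{-\ell(\mathcal I\setminus D)},$$

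where the first inequality groups the arrays $x'$ by the set on which they agree with $x$. Jensen's inequality gives

$$H(Z^N|\Theta^N,G)\ge\mathbb E[-\log\pi_D]+\Lambda-mN.$$

For each $g$, the map $(B,x_B)\mapsto2^{-mN}\Pr\{X_B=x_B|G=g\}$ is a probability distribution. Since entropy is at most cross entropy, $H(E|G)\le\mathbb E[-\log\pi_D]+mN$. Moreover, by (11),

$$H(Z^N|\Theta^N,F)-H(Z^N|\Theta^N,G)=I(K;Z^N|\Theta^N,F)=H(K|F)-o(N).$$

Combining the last three relations,

$$H(Z^N|\Theta^N,F)\ge H(E,K|F)+\Lambda-2mN-o(N). \tag{16}$$

The left side of (16) is at most $N\sum_a\ell_a$. It is also at most $H(E|F)+\Lambda$, because $(\Theta^N,E)$ determines the hash values on $D$. These two bounds give, respectively,

$$H(E|F)\le N\Big(\sum_a\ell_a+2m\Big)+o(N),\qquad H(K|E,F)\le2mN+o(N). \tag{17}$$

**Identification of the Auxiliary Variable**

Let $D_i=\{a:(a,i)\in D\}$ and $E_i=(D_i,(X_{a,i})_{a\in D_i})$, so that $E$ is equivalent to $(E_1,\dots,E_N)$. Define

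$$U_i=\big(F,\,E^{i-1},\,D_i,\,(X_{b,i})_{b\notin D_i}\big).$$

For an independent uniform time $T$, put $U=(T,U_T)$ and $X=X_{(T)}$. Since $(U_i,E_i)$ determines $X_{(i)}$,

$$NH(X|U)\le\sum_iH(E_i|F,E^{i-1})=H(E|F).$$

By (17), $U$ satisfies the constraint of the theorem for large $N$.

Next, for each $a$,

$$H(E_i|X_{-a,i},F,E^{i-1},D_i)=H(X_{a,i}|X_{-a,i},U_i).$$

Indeed, on the event $a\notin D_i$ both sides contribute zero. On the event $a\in D_i$, the only unknown part of $E_i$ is $X_{a,i}$, and the last component of $U_i$ is contained in $X_{-a,i}$. Using $H(D_i)\le m$, (11) and (17), we obtain

$$\begin{aligned}
NR_a&\le H(E|X_{-a}^N,F)+H(K|E,F)+o(N)\\
&\le\sum_iH(E_i|X_{-a,i},F,E^{i-1})+2mN+o(N)\\
&\le NH(X_a|X_{-a},U)+3mN+o(N).
\end{aligned}$$

Summing over $a$ proves (6). ∎

### D. PROOF OF THEOREM 3

By Proposition 1(ii), the loss in sum rate is at most $I(X_1;X_2|J)$. By Proposition 1(i), it is at most $\min\{C_1,C_2\}$, and $C_a\le H(X_a|X_{-a})$. This proves (8). The upper bound in (9) follows because $J^n$ is the common part of $(X_1^n,X_2^n)$.

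For the lower bound, let $\eta=H(X_1|X_2)+H(X_2|X_1)$. Take the hashing observation of $(X_1^n,X_2^n)$ with lengths $\ell_a=\lceil nH(X_a|X_{-a})\rceil$. The variable $-\log p(X_a^n|X_{-a}^n)$ has mean $nH(X_a|X_{-a})$ and variance $O(n)$. Hence (7) gives

$$\sigma(\mathcal R)\ge n\eta-O(\sqrt n). \tag{18}$$

Any $U$ admissible in Theorem 2 has $H(X^n|U)\le n\eta+7$, and therefore $I(U;X^n)\ge nI(X_1;X_2)-7$. With $S_j=(U,X_{(1)},\dots,X_{(j-1)})$,

$$\begin{aligned}
n\eta-\sum_{a=1}^2H(X_a^n|X_{-a}^n,U)&\overset{(a)}{\ge}\sum_{j=1}^n\big[I(S_j;X_{(j)}|X_{1,j})+I(S_j;X_{(j)}|X_{2,j})\big]\\
&\overset{(b)}{\ge}c\sum_{j=1}^n\big[I(S_j;X_{(j)})-H(J)\big]\\
&=c\,[I(U;X^n)-nH(J)]\\
&\overset{(c)}{\ge}c\,n\,I(X_1;X_2|J)-7.
\end{aligned}$$

Here (a) follows from the chain rule by dropping conditions, (b) from (3), and (c) from $I(X_1;X_2)=H(J)+I(X_1;X_2|J)$. Theorem 2 now gives

$$\sigma(\mathcal R_S)\le n\eta-c\,n\,I(X_1;X_2|J)+19.$$

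Together with (18), this proves (9). ∎

### E. PROOF OF THEOREM 4

For a finite set $\Omega\subseteq\mathcal X_1\times\dots\times\mathcal X_m$, an *$a$-line* is a maximal nonempty set of points of $\Omega$ that agree outside coordinate $a$. We call $\Omega$ *$q$-regular* if every line has $q$ points. Its *incidence graph* is the bipartite graph joining each point to the $m$ lines through it.

Put $h_0=m\ell+2m+1$ and $g=2^{m\ell h_0}$. By Lemma 3, there is a $2^\ell$-regular $\Omega$ in whose incidence graph every cycle contains more than $g$ points. Let $X$ be uniform on $\Omega$, and let $Y$ be hashing with all lengths equal to $\ell$.

Given $X_{-a}$, the symbol $X_a$ is uniform on $2^\ell$ values. So all the $C_a$ have a common value $C\le\ell$, and $C\ge\ell-1$ by (7). Proposition 1(iii) gives $\mathcal R_B=\mathcal R=[0,C]^m$.

For any $U$ with $H(X|U)\le h_0$, Lemma 4 gives

$$\sum_aH(X_a|X_{-a},U)\le\ell+m\log(m+1)+1\le\ell+2m^2.$$

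Theorem 2 then yields $\sigma(\mathcal R_S)\le\ell+5m^2$. ∎

## VI. CONCLUSIONS

We compared the two directions of public discussion for users who wiretap one another. Two users can do without messages from the base station, whatever it observes, exactly when they are deterministically correlated. Otherwise the worst loss in sum rate on blocks of $n$ symbols is of order $n$. With $m$ users, and each key hidden from all the other users, time sharing gives the best fraction of the capacity region that silent strategies can guarantee.

Several questions remain open. Theorem 3 fixes the growth of the price of silence only up to the source-dependent factor $c$. Theorem 1 concerns two users, and its analogue for three or more is not settled here. The alphabets in Theorem 4 are very large, and it would be useful to know how quickly the factor $m$ can be approached as the alphabets grow.

## APPENDIX

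### A. LEMMA 1

*For every pair of finite sources, (3) holds with some $c>0$.*

This is a form of the strong data processing inequality of Ahlswede and Gács [2]. We include a short proof.

Proof: All three terms of (3) are averages over $J$, so we may assume that the support graph is connected. We work in nats, with norms and variances taken under $p(x)$. Put $f_u(x)=p(x|u)/p(x)$. Bounding divergence by $\chi^2$-divergence gives $I(U;X)\le\sum_up(u)\operatorname{Var}(f_u)$. Pinsker's inequality gives

$$I(U;X|X_1)+I(U;X|X_2)\ge\tfrac12\sum_up(u)\,\Phi(f_u),\qquad\Phi(f)=\sum_{a=1}^2\big\|f-\mathbb E[f|X_a]\big\|_1^2.$$

The function $\Phi$ is continuous, homogeneous of degree two, and unchanged by adding a constant to $f$. By connectedness it vanishes only on constants. It therefore has a positive minimum $\gamma$ on the compact set $\{\mathbb Ef=0,\ \operatorname{Var}f=1\}$. Thus $\Phi(f)\ge\gamma\operatorname{Var}(f)$ for all $f$, which proves the lemma. ∎

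### B. LEMMA 2

*Let $X$ have a fixed distribution satisfying (12). Consider a sequence of pairs $(U,V)$, jointly distributed with $X$, in which $U$ is a function of $V$. If the four quantities in (13) tend to zero, then $H(X_2|\bar X_2,U)\to0$.*

Proof: We first bound the alphabets. With the law of $X$ fixed, the five quantities in the statement are determined by five averages over $u$. By Carathéodory's theorem, we may reweight $U$ so that it takes at most $|\mathcal X_1||\mathcal X_2|+5$ values, preserving these averages and the law of $X$. For each remaining $u$, we may likewise reweight $V$ to at most $|\mathcal X_1||\mathcal X_2|+3$ values. We do so preserving $p(x|u)$ and the values, given $U=u$, of

$$H(X_1|X_2,V),\qquad H(X_2|X_1,\bar X_2,V),\qquad H(X_2|\bar X_1,\bar X_2,V).$$

All five quantities are unchanged. By compactness and continuity, it now suffices to treat the case in which the quantities in (13) are exactly zero.

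Suppose that both $t$ and $t'$ have positive probability given some $U=u$, and condition on this event. The first quantity in (13) gives $p(x_1|x_2,u)=p(x_1|x_2)$. Hence, given $X\in Q$, the probabilities of $X_1=s$ when $X_2=t$ and when $X_2=t'$ are

$$\lambda=\frac{p(s,t)}{p(s,t)+p(s',t)},\qquad\lambda'=\frac{p(s,t')}{p(s,t')+p(s',t')}.$$

By (12), both are defined and $\lambda\ne\lambda'$.

The third quantity shows that, on $Q$, the conditional law of $V$ depends only on $X_1$. Call these laws $r_s$ and $r_{s'}$. The fourth quantity gives

$$\lambda r_s+(1-\lambda)r_{s'}=\lambda'r_s+(1-\lambda')r_{s'},$$

so $r_s=r_{s'}$. Some value of $V$ then occurs with positive probability together with each of $(s,t)$ and $(s',t)$. This contradicts $H(X_1|X_2,V)=0$. Every $u$ therefore excludes $t$ or $t'$, which means that $H(X_2|\bar X_2,U)=0$. ∎

### C. LEMMA 3

*For all integers $m,q\ge2$ and every $g$, there is a nonempty finite $q$-regular set in whose incidence graph every cycle contains more than $g$ points.*

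The proof adapts the classical use of binary covers to increase the girth of a graph.

Proof: The set $\{1,\dots,q\}^m$ is $q$-regular. It suffices to take a $q$-regular $\Omega$ whose cycles all have at least $r$ points, and to construct one whose cycles all have more than $r$ points.

Let $e_x\in\mathbb F_2^\Omega$ be the indicator vector of $x\in\Omega$, and give the users additive shares of it:

$$\Omega'=\Big\{\big((x_1,w_1),\dots,(x_m,w_m)\big):\ x\in\Omega,\ w_a\in\mathbb F_2^\Omega,\ \sum_aw_a=e_x\Big\}.$$

Given the coordinates other than $a$, there are $q$ choices of $x_a$, and each determines $w_a$. So $\Omega'$ is $q$-regular. The projection to $\Omega$ is a bijection on the points of each line and on the lines through each point. A cycle of $\Omega'$ therefore projects to a closed walk of the same length without backtracking. Such a walk contains a cycle, so it visits at least $r$ points. If the cycle of $\Omega'$ has exactly $r$ points, its projection is itself a cycle.

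In that case choose a point $x$ on the projected cycle. Its two adjacent lines on the cycle have different types; let one of them be an $a$-line. Along the cycle of $\Omega'$, the share $w_a$ changes only when an $a$-line is traversed. If the traversal goes from $x'$ to $x''$, the change is $e_{x'}+e_{x''}$. Hence coordinate $x$ of $w_a$ flips exactly once, and the cycle cannot close. This contradiction proves the lemma. ∎

### D. LEMMA 4

*Let $X$ take values in a $2^\ell$-regular set in whose incidence graph every cycle contains more than $g\ge2$ points. Then, for every $U$,*

$$\sum_{a=1}^mH(X_a|X_{-a},U)\le\ell+m\log(m+1)+\frac{m\ell\,H(X|U)}{\log g}.$$

Proof: Let $\Omega_u=\{x:p(x|u)\ge1/g\}$. Then $|\Omega_u|\le g$, and Markov's inequality gives

$$\Pr\{X\notin\Omega_U\}\le H(X|U)/\log g.$$

The points of $\Omega_u$ and the lines through them form a forest in the incidence graph. Root each of its components at a line. Define $A=a$ if $X\in\Omega_U$ and the parent of $X$ is an $a$-line, and define $A=0$ if $X\notin\Omega_U$.

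If $A\notin\{0,a\}$, the $a$-line through $X$ is a child of $X$. This line is determined by $X_{-a}$, and the rooted forest is determined by $U$. So $X$, being the parent of that line, is determined by $(X_{-a},U)$. In all other cases there are at most $2^\ell$ possibilities for $X_a$ given $X_{-a}$. Therefore

$$H(X_a|X_{-a},U)\le H(A)+H(X_a|X_{-a},U,A)\le\log(m+1)+\ell\Pr\{A=a\}+\ell\Pr\{A=0\}.$$

Summing over $a$ completes the proof. ∎
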